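# Robustly Clustering Gaussians Behind Low-Degree Walls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an affine-invariant algorithm that finds a Gaussian cluster, of arbitrary mean and covariance, among $n$ points in $\mathbb R^d$ that otherwise follow no model. The assumption is a *wall*: a sum of squares of degree-$p$ polynomials that is small on nearly all the data and large somewhere on every path from the cluster to the other points. If the cluster has $d^{O(p)}$ points and the total error of the wall is at most a $2^{-O(p)}$ fraction of the cluster's size, the algorithm recovers the cluster in time polynomial in $n$ and $d^p$, however many other clusters there are.

Consequently, for fixed degree, a Gaussian class that least-squares regression can fit to small constant relative error *with* labels can be found in polynomial time *without* them, even when outliers amount to a small constant fraction of the class. The linear case is a robust version of Brubaker–Vempala clustering that is polynomial in all parameters, the goal from which Jia and Vempala started. A statistical query lower bound for the associated testing problem indicates that the exponent $O(p)$ and the threshold $2^{-O(p)}$ have the right order.

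## 1 Introduction

A mixture of $k$ arbitrary Gaussians in $\mathbb R^d$ can be clustered in the presence of outliers when its components are well separated in total variation [4, 10], and it can be learned robustly with no separation at all [3]. One can even list-decode a Gaussian that supplies only a $w$ fraction of the data [16]. In all these results, the exponent of $d$ grows with $k$ or $1/w$. The "parallel pancakes" lower bound [14] indicates that some such growth is necessary.

Recent work treats special families. Write $w$ for the smallest mixing weight. Separated centered mixtures can be clustered in time $\mathrm{poly}(d)f(1/w)$ for a rapidly growing function $f$, and a common covariance brings the exponent of $d$ down to $\mathrm{polylog}(1/w)$ [1, 7]. Without outliers, density estimation takes time $d^{\mathrm{poly}(1/w)\log(1/\varepsilon)}$ [9]. None of these bounds is polynomial in $d$ and $k$ together.

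Brubaker and Vempala [5] gave an affine-invariant condition under which such a bound holds. Put the mixture $\sum_i w_iN(\mu_i,\Sigma_i)$ in isotropic position. Its *overlap* is
$$\phi=\min_{\dim V=k-1}\ \max_{v\in V,\ \|v\|=1} v^T\Big(\sum_i w_i\Sigma_i\Big)v .$$
Their algorithm clusters in time $\mathrm{poly}(d,k,1/w)$ when $\phi$ is polynomially small in $w/k$, but it does not tolerate outliers.

Jia and Vempala [17] set out to make this result robust while keeping it polynomial in all parameters. Their theorem concerns covariances that are far apart in Frobenius norm, a case later handled spectrally [12]. (It also allows mean separation $\|\mu_i-\mu_j\|^2\ge\Delta/w$ for large $\Delta$, but isotropy forces $\|\mu_i-\mu_j\|^2\le 2/w$.) To our knowledge, their original goal has remained open.

We reach that goal as the simplest case of a more general theorem. The theorem concerns one cluster at a time, places no distributional assumption on the remaining points, and allows separation of any degree.

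**Definition 1** (Wall). Let $X\subset\mathbb R^d$ be finite and $G\subseteq X$. A *wall of degree $p$* for $G$ consists of a polynomial $Z=\sum_j r_j^2$, with each $\deg r_j\le p$, and a set of exceptions $E\subseteq X$. Every continuous path in $\mathbb R^d$ from $G\setminus E$ to $X\setminus(G\cup E)$ must meet $\{Z\ge1\}$. The *cost* of the wall is
$$|E|+\sum_{x\in X}\min\{Z(x),1\}.$$

**Theorem 2.** There are an absolute constant $C$ and a deterministic algorithm with the following guarantee. Given $p\ge1$ and a set $X$ of $n$ points in $\mathbb R^d$, the algorithm outputs disjoint subsets of $X$ in time polynomial in $n$ and $(d+1)^p$.

Let $G_0$ consist of at least $(Cd)^{8p}/\zeta$ independent samples from any Gaussian on $\mathbb R^d$. With probability at least $1-\zeta$, the following holds for every $\varepsilon\le C^{-p}$, every $G\subseteq G_0$ with $|G|\ge(1-\varepsilon)|G_0|$, and every $X\supseteq G$. If $G$ has a wall of degree $p$ and cost at most $\varepsilon|G|$, then some output set $S$ satisfies
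$$|S\triangle G|\le Cp\,\varepsilon\,|G|.$$

Walls arise whenever labels can be fitted by regression. Let $(x,y)$ be a point and its label in a mixture $\sum_iw_iF_i$. Say that component $i$ has *degree-$p$ overlap at most $\varepsilon$* if there are polynomials $q_1,\dots,q_s$ of degree at most $p$ and targets $b_1,\dots,b_s:[k]\to\{0,1\}$ such that

- for each $j\ne i$, some $b_l$ takes different values at $i$ and $j$, and
- $\sum_l\mathbb E\,(q_l(x)-b_l(y))^2\le\varepsilon w_i$.

With $s=1$ this is one-against-all least squares. Larger $s$ lets different pairs use different separators. For example, $2^s$ sufficiently thin clusters at the corners of a hidden cube have small degree-1 overlap.

**Corollary 3.** There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le C^{-p}$ and $0<w\le 1$. Draw $n\ge(Cd)^{16p}/(\varepsilon w^2\zeta)$ points from a mixture of arbitrary distributions, and let an adversary replace at most $\varepsilon wn$ of them. Run the algorithm with degree $2p$. With probability at least $1-\zeta$, every Gaussian component $i$ with weight at least $w$ and degree-$p$ overlap at most $\varepsilon$ has an output set $S_i$ with $|S_i\triangle G_i|\le Cp\varepsilon|G_i|$. Here $G_i$ is the set of surviving points of that component.

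Here are two families to which the corollary applies.

**Proposition 4.**

1. If a Gaussian mixture has Brubaker–Vempala overlap $\phi<1$, then every component has degree-1 overlap at most $\phi$.
2. Let $p$ be even. Suppose the components are $N(0,\Sigma_i)$, where $\Sigma_i$ has range $V_i$ of dimension at least $r\ge p^2$. If the spaces $\mathrm{Sym}^pV_i=\mathrm{span}\{v^{\otimes p}:v\in V_i\}$ are linearly independent, then every component has degree-$p$ overlap at most $2p^2/r$. Independence holds for almost every choice of $k\le\binom{\lfloor d/r\rfloor+p-1}{p}$ subspaces of dimension $r$.

By the first part, there is an absolute constant $c$ such that mixtures with $\phi\le c$ can be clustered in time $\mathrm{poly}(d,1/w)$, despite a $cw$ fraction of outliers, with $1\%$ error on every cluster. Thus the permitted overlap also improves, from $\mathrm{poly}(w/k)$ to a constant.

The second part gives robust subspace clustering in polynomial time for fixed $p$, once $r$ exceeds a constant depending on $p$. It allows far more than $d$ subspaces and needs no lower bound on the angles between them. A similar independence condition is used in [8], where the noise consists of small perturbations of the points.

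The dependence on $p$ in Theorem 2 has the right form in the statistical query (SQ) model.

**Proposition 5.** Fix $p\ge2$ and $0<\varepsilon<1/2$. There is an integer $t\le p^2$ with
$$t=\Omega\Big(p+\frac{p^2}{\log(p/\varepsilon)}\Big)$$
such that, for all sufficiently small $\sigma>0$, there are mixtures $F_v$ of $t$ Gaussians, indexed by unit vectors $v\in\mathbb R^d$, with the following properties.

1. One component has weight at least $1/(2t)$ and variance $\sigma^2$ along $v$. With probability tending to one as the sample grows, its points $G$ have a wall of degree $p$ and cost at most $\varepsilon|G|$.
2. As $d\to\infty$, an SQ algorithm that distinguishes $F_v$, for unknown $v$, from $N(0,I)$ needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(t)}$.

A standard Gaussian has no such thin cluster, so finding one would settle the test. This is evidence that the exponent must be at least linear in $p$, and that a linear exponent requires $\varepsilon\le2^{-\Omega(p)}$.

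We add some remarks on scope.

- The algorithm is not told $k$, $w$, $\varepsilon$ or the wall. Each recovered set is a lightly corrupted Gaussian sample, so it can be passed to a robust estimator such as [11].
- The output may contain further sets. If every component satisfies Corollary 3, these hold $O(p\varepsilon)n$ points in total.
- Error $\Omega(\varepsilon|G|)$ is unavoidable, since that many outliers may imitate the cluster.
- We do not claim that separation in total variation, or pairwise Frobenius separation, yields a cheap wall of low degree. Theorem 2 therefore does not replace [4, 10, 17].
- We have not optimized the constants or the exponents.

### 1.1 Approach

The sum-of-squares algorithms of [15, 17, 22] search for a subset whose moments look Gaussian. We instead use a symmetry that gives constraints *linear* in the unknowns. Three points determine an ellipse through them, centered at their centroid. If they are independent samples from a Gaussian, then sliding all three along this ellipse preserves their joint distribution, whatever the mean and covariance. We therefore search for weights on triples of data points whose low-degree moments change by at most a constant factor under this motion. This is a semidefinite program. It needs neither a hierarchy nor isotropic position.

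The wall appears only in the analysis. If a triple has points on both sides of the wall, its ellipse must cross $\{Z\ge1\}$. Along the ellipse, $Z$ is a trigonometric polynomial, so its average there is $\Omega(1/p)$. The constraints compare this average with the values of $Z$ at the data points, which are small. Hence little weight can cross the wall. On outliers $Z$ may be enormous, but the same symmetry gives a reverse Cauchy–Schwarz inequality that bounds their contribution.

We also give each data point a capacity of one, shared among all clusters. The cost of a wall is then charged once in total, instead of once for each competing cluster. This is why the threshold in Theorem 2 does not depend on $k$ or $w$.

Several ingredients have precedents. Characterizing Gaussians by rotations of independent copies goes back to Kac [18]. Kane [19] and Kindler and O'Donnell [21] used rotations to study Gaussian noise sensitivity, and Kane's argument also restricts a polynomial to an ellipse. Least-squares fit as a clustering criterion appears in [2], and sublevel sets of sums of squares are used to describe data in [23]. Spreading a fractional solution so that it must meet the true cluster is a device from list decoding [20, 25]. Processing clusters in decreasing order of size follows [17].

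## 2 Background and Preliminaries

**Noise model.** The adversary sees the clean sample before deleting and adding points. Data points are indexed, so repetitions are allowed. Covariance matrices may be singular.

**Gaussian moments.** We use hypercontractivity [24]: under any Gaussian, a polynomial $P$ of degree at most $s$ satisfies
$$\mathbb EP^4\le9^s(\mathbb EP^2)^2. \tag{1}$$

**Rotating a triple.** For $\mathbf x=(x_1,x_2,x_3)\in(\mathbb R^d)^3$, define
$$x(\theta)=\sum_{j=1}^3\Big(\frac13+\frac23\cos\Big(\theta-\frac{2\pi(j-1)}3\Big)\Big)x_j .$$
This curve passes through $x_1,x_2,x_3$ at $\theta=0,2\pi/3,4\pi/3$. Let
$$R_\theta\mathbf x=\big(x(\theta),\ x(\theta+2\pi/3),\ x(\theta+4\pi/3)\big).$$

**Lemma 6.** If $x_1,x_2,x_3$ are independent samples from one Gaussian, then $R_\theta\mathbf x$ has the same distribution as $\mathbf x$.

*Proof.* The map $R_\theta$ combines the three points by the real circulant matrix with entries $\frac13+\frac23\cos(\theta+2\pi(i-j)/3)$. Its eigenvalues on the three Fourier vectors are $1$ and $e^{\pm\mathrm i\theta}$. It is therefore orthogonal and fixes $(1,1,1)$. Writing $x_j=\mu+Ag_j$ with independent standard Gaussians $g_j$ gives the claim. ∎

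**Trigonometric polynomials.** We write $\operatorname{avg}$ for the average over $\theta\in[0,2\pi]$.

**Lemma 7.** Let $z$ be a sum of squares of real trigonometric polynomials of degree at most $p$. Then

1. $\max z\le(2p+1)\operatorname{avg}z$;
2. $\operatorname{avg}z^2\le2^{8p}\operatorname{avg}\big(z(\theta)\,z(\theta+2\pi/3)\big)$.

The proof is in Section 7.2.

**Computation.** As is customary in this literature, we count real arithmetic operations and regard a semidefinite program as solvable in time polynomial in its size. We do not track bit complexity.

## 3 Identifiability

Fix $X$ and $p$. For a function $\nu$ on $X^3$, define its pair marginal and its *load* by
$$\nu(x,y)=\sum_z\nu(x,y,z),\qquad u(x)=\sum_y\nu(x,y).$$
A set in place of a point means summation over that set. For a function $f$ on $(\mathbb R^d)^3$, let
$$\nu[f]=\sum_{\mathbf x\in X^3}\nu(\mathbf x)f(\mathbf x),\qquad \bar\nu[f]=\sum_{\mathbf x\in X^3}\nu(\mathbf x)\operatorname{avg}f(R_\theta\mathbf x).$$

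**Definition 8.** Let $\mathcal K_m$ be the set of $\nu$ satisfying the following constraints.

(a) $\nu\ge0$, and $\nu$ is symmetric in its three arguments.

(b) $\nu(x,y)\le u(x)/m$ for all $x,y\in X$.

(c) $\frac1{64}\nu[P^2]\le\bar\nu[P^2]\le64\,\nu[P^2]$ for every polynomial $P$ on $(\mathbb R^d)^3$ of degree at most $2p$.

Each $\mathcal K_m$ is a closed convex cone, and $\mathcal K_{m+1}\subseteq\mathcal K_m$. The intended solution for a cluster $S$ is
$$\nu_S=\mathbf 1_{S^3}/|S|^2 .$$
Its load is the indicator of $S$, and it satisfies (a) and (b) whenever $m\le|S|$.

**Definition 9** (Regular set). Let $\beta=9^{-2p}/100$. A set $G$ is *regular* if $\nu_S$ satisfies (c) for every $S\subseteq G$ with $|S|\ge(1-\beta)|G|$.

**Lemma 10** (Completeness). Let $G_0$ consist of at least $100(3d+3)^{8p}/\zeta$ independent samples from a Gaussian. With probability at least $1-\zeta$, every $G\subseteq G_0$ with $|G|\ge(1-\beta)|G_0|$ is regular.

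The main lemma says that no solution puts much weight across a cheap wall. It makes no assumption on how $G$ was generated.

**Lemma 11.** Suppose $G\subseteq X$ has a wall of degree $p$ and cost $L\le2^{-16p-28}m$. Then every $\nu\in\mathcal K_m$ with $u\le1$ satisfies
$$\nu(G,X\setminus G)\le400pL .$$

Both proofs are in Section 7.

## 4 Semidefinite Relaxation

Constraint (c) quantifies over infinitely many polynomials, but it amounts to two matrix inequalities.

**Lemma 12.** Maximizing total load over $\mathcal K_m$, subject to upper bounds on the individual loads, is a semidefinite program of size polynomial in $n$ and $(d+1)^p$.

*Proof.* Let $\Phi(\mathbf x)$ list the monomials of degree at most $2p$ in $3d$ variables. There are at most $(3d+1)^{2p}$ of them. The matrices $M=\nu[\Phi\Phi^T]$ and $\bar M=\bar\nu[\Phi\Phi^T]$ are linear in $\nu$, and (c) says that $M/64\preceq\bar M\preceq64M$. The integrands defining $\bar M$ are trigonometric polynomials of degree at most $4p$, so averaging over $4p+1$ equally spaced angles computes them exactly. All other constraints are linear in the $n^3$ variables. ∎

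## 5 Algorithm

The algorithm builds one solution $\nu$, lowering the cluster size $m$ as it goes. At level $m$, define the similarity of two points by
$$\operatorname{sim}(x,y)=m\sum_{z\in X}\nu(x,z)\,\nu(y,z).$$

**Algorithm 1** (Clustering by rotated triples)

Input: a set $X$ of $n$ points and a degree $p$.

1. Set $\nu=0$ and mark every point unassigned.
2. For $m=n,n-1,\dots,1$:

   (a) Find $\nu'\in\mathcal K_m$ of maximum total load such that every load of $\nu+\nu'$ is at most $1$. Replace $\nu$ by $\nu+\nu'$.

   (b) Call $x\in X$ a *pivot* if at least $m/2$ unassigned points $y$ have $\operatorname{sim}(x,y)\ge0.9$. While a pivot $x$ exists, output the set of unassigned $y$ with $\operatorname{sim}(x,y)\ge1/2$, and mark these points assigned.

Because the cones are nested, $\nu\in\mathcal K_m$ at level $m$. The entries of $\nu$ never decrease. Each output assigns at least one new point, so step (b) terminates. An invertible affine map of the data leaves all the constraints unchanged.

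## 6 Rounding Analysis

**Lemma 13.** Let $G\subseteq X$ be regular, with $|G|=g$, and let $0\le\tau\le10^{-5}\beta g$. Suppose that $\nu(G,X\setminus G)\le\tau$ whenever $m\ge g/2$, $\nu\in\mathcal K_m$ and $u\le1$. Then Algorithm 1 outputs a set $S$ with $|S\triangle G|\le11000\,\tau$.

*Proof.* Write $G^c=X\setminus G$, $b=\lfloor100\tau\rfloor$ and $m_*=g-b$. Then $m_*\ge(1-\beta)g$ and $g/m_*\le1.01$. We consider only levels $m\ge m_*$.

Let $\nu_*$ be the solution after step (a) of level $m_*$. Call $y\in G$ *dirty* if $\nu_*(y,G^c)>0.01$, and call $y\in G^c$ *dirty* if $\nu_*(y,G)>0.01$. The other points are *clean*. Each side has at most $b$ dirty points. Since $\nu\le\nu_*$, a clean point sends weight at most $0.01$ to the other side at every level we consider.

*Two bounds on similarity.* Every number $m\nu(x,z)$ lies in $[0,1]$. For $s,t\in[0,1]$ we have $s+t-1\le st\le\min\{s,t\}$. Hence
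$$\nu(x,G)+\nu(y,G)-1.01\ \le\ \operatorname{sim}(x,y)\ \le\ \sum_z\min\{\nu(x,z),\nu(y,z)\}. \tag{2}$$

*The load on $G$ is nearly uniform.* Put $\lambda=u(G)/m$. By symmetry and constraint (b),
$$\nu(y,G)\le\lambda\qquad\text{for every }y\in X. \tag{3}$$
Since $\lambda\le1.01$ and $g-m\le100\tau$,
$$\sum_{y\in G}\big(\lambda-\nu(y,G)\big)=\lambda(g-m)+\nu(G,G^c)\le102\tau .$$
The summands are nonnegative by (3). Therefore
$$\nu(y,G)\ge\lambda-0.01\quad\text{for all but at most }10200\tau\text{ points }y\in G. \tag{4}$$

*Every pivot belongs to one side.* A pivot $x$ has similarity at least $0.9$ with at least $m/2>2b$ points, so one of these points is clean. If that point lies in $G$, the upper bound in (2) gives $\nu(x,G)\ge0.89$, and we call $x$ an *inner* pivot. Otherwise $\nu(x,G^c)\ge0.89$, and we call $x$ an *outer* pivot.

An outer pivot has $\nu(x,G)\le0.11$. By (2), its similarity with any clean point of $G$ is at most $0.12$. Thus outer pivots remove only dirty points from $G$.

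*The first inner pivot recovers $G$.* Let $x$ be this pivot and $S$ its output. By the same argument, $S$ contains no clean point of $G^c$. By (3), $\lambda\ge0.89$. By (2) and (4), all but $10200\tau$ points $y\in G$ satisfy
$$\operatorname{sim}(x,y)\ge0.89+0.88-1.01>1/2 .$$
Those that are clean are still unassigned, so they belong to $S$. Hence $|S\triangle G|\le10200\tau+2b\le11000\tau$.

*An inner pivot occurs by the end of level $m_*$.* After step (a) of that level, more than $b$ points of $G$ have load above $0.99$. Otherwise, the set $T$ of points of $G$ with load at most $0.99$ would have size at least $m_*$. Regularity would give $\nu_T\in\mathcal K_{m_*}$, and adding $0.01\,\nu_T$ would improve the increment chosen in step (a).

One of these heavily loaded points is clean, so (3) gives $\lambda\ge0.98$. Suppose the level ends with no inner pivot having occurred. By (4), at least $g-10300\tau\ge m_*/2$ unassigned points $y\in G$ have $\nu(y,G)\ge0.97$. By (2), any two of them, equal or not, have similarity at least $0.93$. Each of them is therefore a pivot, which contradicts the termination of step (b). ∎

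## 7 Proofs

### 7.1 Moments of Samples

*Proof of Lemma 10.* Let $N$ be the Gaussian. Take an orthonormal basis $\varphi_1,\dots,\varphi_D$ in $L^2(N)$ for the polynomials of degree at most $4p$ on the support of $N$. Then $D\le(d+1)^{4p}$. Let $\widehat M$ be the Gram matrix of this basis under the uniform distribution on $G_0$. By (1) and Cauchy–Schwarz,
$$\mathbb E\|\widehat M-I\|_F^2\le\frac1{|G_0|}\sum_{i,j}\mathbb E\,\varphi_i^2\varphi_j^2\le\frac{9^{4p}D^2}{|G_0|}\le\frac{\zeta}{100}.$$
With probability at least $1-\zeta$, we thus have $\|\widehat M-I\|_2\le0.1$. Assume this event.

Let $\deg P\le2p$ and $\mathbb E_NP^2=1$. Then $0.9\le\mathbb E_{G_0}P^2\le1.1$. Applying the same event to $P^2$ and using (1) gives $\mathbb E_{G_0}P^4\le1.1\cdot9^{2p}$. By Cauchy–Schwarz, any $2\beta$ fraction of $G_0$ contributes at most $(2.2\,\beta\,9^{2p})^{1/2}<0.15$ to $\mathbb E_{G_0}P^2$. Hence every $S\subseteq G_0$ with $|S|\ge(1-2\beta)|G_0|$ satisfies
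$$\tfrac12\,\mathbb E_NP^2\le\mathbb E_SP^2\le2\,\mathbb E_NP^2\qquad(\deg P\le2p). \tag{5}$$
This also holds when $\mathbb E_NP^2=0$, since $P$ then vanishes on the support of $N$.

Now let $P$ be a polynomial on $(\mathbb R^d)^3$ of degree at most $2p$. Applying (5) to each of its three arguments in turn shows that $\mathbb E_{S^3}P^2$ is within a factor $8$ of $\mathbb E_{N^3}P^2$. The same holds for $P\circ R_\theta$, which has the same Gaussian second moment by Lemma 6. Thus $\mathbb E_{S^3}(P\circ R_\theta)^2$ is within a factor $64$ of $\mathbb E_{S^3}P^2$. Averaging over $\theta$ gives (c) for $\nu_S$. Since $(1-\beta)^2\ge1-2\beta$, the lemma follows. ∎

### 7.2 Identifiability

*Proof of Lemma 7.* A trigonometric polynomial $\rho$ of degree at most $p$ has $2p+1$ Fourier coefficients. Cauchy–Schwarz and Parseval give $\rho(\theta)^2\le(2p+1)\operatorname{avg}\rho^2$. Summing over the squares proves the first claim.

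For the second, assume $z\not\equiv0$. Write $z(\theta)=|a|\prod_j|e^{\mathrm i\theta}-\alpha_j|$, with at most $4p$ factors. By Jensen's formula, the Mahler measure $\mathsf M=\exp(\operatorname{avg}\log z)$ equals $|a|\prod_j\max\{1,|\alpha_j|\}$. Hence $\max z\le2^{4p}\mathsf M$. By convexity of the exponential,
$$\operatorname{avg}\big(z(\theta)z(\theta+2\pi/3)\big)\ge\exp(2\operatorname{avg}\log z)=\mathsf M^2\ge2^{-8p}\operatorname{avg}z^2 .\qquad∎$$

*Proof of Lemma 11.* Let $(Z,E)$ be the wall, and write $Z_i$ for the function $\mathbf x\mapsto Z(x_i)$. For any triple, $z(\theta)=Z(x(\theta))$ satisfies the hypothesis of Lemma 7. The functions $Z_1$, $Z_1^2$ and $Z_1Z_2$ are sums of squares of polynomials of degree at most $2p$, so both inequalities in (c) apply to them.

*Step 1: crossing the wall.* Suppose $x_1\in G\setminus E$ and $x_2\notin G\cup E$. The curve $x(\theta)$ joins these points, so $\max z\ge1$. By Lemma 7, $\operatorname{avg}z\ge1/(2p+1)$. The pairs in $G\times(X\setminus G)$ with a point in $E$ have total weight at most $u(E)\le L$. Therefore
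$$\nu(G,X\setminus G)\le L+(2p+1)\,\bar\nu[Z_1]\le L+64(2p+1)\,\nu[Z_1]. \tag{6}$$

*Step 2: a reverse Cauchy–Schwarz inequality.* Put $A=\nu[Z_1^2]$ and $H=2^{8p+12}$. By (c) and Lemma 7,
$$A\le64\,\bar\nu[Z_1^2]\le64\cdot2^{8p}\,\bar\nu[Z_1Z_2]\le H\,\nu[Z_1Z_2]. \tag{7}$$

*Step 3: points where $Z$ is large.* Let $B=\{x\in X:Z(x)>1\}$. By the definition of cost,
$$|B|\le L,\qquad\sum_{x\notin B}Z(x)\le L .$$
Since $\nu(x,y)\le1/m$, the pairs with neither point in $B$ contribute at most $L^2/m$ to $\nu[Z_1Z_2]$.

For the other pairs, constraint (b) gives $\nu(B,y)\le u(y)L/m$. Hence
$$\sum_{x\in B}\sum_y\nu(x,y)Z(x)Z(y)\le\Big(\sum_xu(x)Z(x)^2\Big)^{1/2}\Big(\sum_y\nu(B,y)Z(y)^2\Big)^{1/2}\le A\sqrt{L/m}.$$
Substituting into (7), we obtain
$$A\le HL^2/m+2HA\sqrt{L/m}.$$
The hypothesis says that $L/m\le1/(16H^2)$. The last term is therefore at most $A/2$, and $A\le2HL^2/m$. It follows that
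$$\nu[Z_1]=\sum_xu(x)Z(x)\le L+\sqrt{u(B)A}\le L\big(1+\sqrt{2HL/m}\big)\le2L .$$
Finally, (6) gives $\nu(G,X\setminus G)\le L+128(2p+1)L\le400pL$. ∎

### 7.3 Proof of Main Theorem

*Proof of Theorem 2.* Algorithm 1 solves $n$ semidefinite programs, and its outputs are disjoint by construction. Lemma 12 gives the running time.

Take $C$ large enough that $\varepsilon\le C^{-p}$ implies
$$\varepsilon\le2^{-16p-29},\qquad400p\varepsilon\le10^{-5}\beta .$$
Assume the event of Lemma 10, which depends only on $G_0$. Then $G$ is regular. For every $m\ge|G|/2$, the wall has cost at most $2\varepsilon m\le2^{-16p-28}m$, so Lemma 11 applies. Lemma 13, with $\tau=400p\varepsilon|G|$, now gives an output set $S$ with $|S\triangle G|=O(p\varepsilon)|G|$. ∎

### 7.4 From Overlap to Walls

*Proof of Corollary 3.* Fix a qualifying component $i$, with polynomials $q_l$ and targets $b_l$. Let
$$Z=\sum_l\big(4q_l(1-q_l)\big)^2 .$$
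Let $E$ contain the adversary's points and every surviving point $x$, with label $y$, for which some $|q_l(x)-b_l(y)|\ge1/2$.

Consider two points outside $E$, one with label $i$ and one with another label. Some $q_l$ is below $1/2$ at one of them and above $1/2$ at the other. Any path between them meets $\{q_l=1/2\}$, where $Z\ge1$. So $(Z,E)$ is a wall of degree $2p$ for $G_i$.

For a point of the original sample, put $e=\sum_l(q_l(x)-b_l(y))^2$. If all its deviations are below $1/2$, then $|q_l(1-q_l)|\le\frac32|q_l-b_l|$, so it contributes at most $36e$ to the cost. Otherwise it contributes at most $2\le8e$. The contributions are independent, lie in $[0,2]$, and have mean at most $36\varepsilon w_i$.

By Chebyshev's inequality, except with probability $O(1/(\varepsilon wn))$, these contributions sum to at most $72\varepsilon w_in$ and component $i$ supplies at least $w_in/2$ points. The adversary adds at most $2\varepsilon wn$ to the cost and deletes at most a $2\varepsilon$ fraction of the component. Thus $|G_i|\ge w_in/3$, and the cost is at most $222\varepsilon|G_i|$.

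Conditionally on the labels, the points of component $i$ are an independent Gaussian sample. Apply Theorem 2 with degree $2p$, cost parameter $222\varepsilon$ and failure probability $w\zeta/2$. A union bound over the at most $1/w$ qualifying components completes the proof. ∎

*Proof of Proposition 4.* For the first part, put the mixture in isotropic position. The functions $h$ of the label with $\mathbb Eh(y)=0$ form a Hilbert space of dimension $k-1$. Define $Th=\mathbb E[h(y)x]$. The best linear predictor of $h(y)$ is $\langle Th,x\rangle$, with squared error $\mathbb Eh^2-\|Th\|^2$. Moreover,
$$TT^*=\sum_iw_i\mu_i\mu_i^T=I-\sum_iw_i\Sigma_i .$$
By the definition of $\phi$, this matrix has $k-1$ eigenvalues that are at least $1-\phi>0$. Hence every eigenvalue of $T^*T$ is at least $1-\phi$, and the squared error is at most $\phi\,\mathbb Eh^2$. Taking $h(y)=\mathbf 1\{y=i\}-w_i$ gives an affine predictor of $\mathbf 1\{y=i\}$ with squared error at most $\phi w_i$.

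For the second part, a homogeneous polynomial of degree $p$ on $V_j$ is a linear functional on $\mathrm{Sym}^pV_j$. By independence, we may prescribe these functionals separately. Let $r_i=\dim V_i$. Choose $q$ to vanish on every $V_j$ with $j\ne i$, and to equal $(x^T\Sigma_i^+x/r_i)^{p/2}$ on $V_i$.

Under component $i$, the variable $Y=x^T\Sigma_i^+x/r_i$ is a normalized chi-square variable, with $\mathbb EY^a=\prod_{j=0}^{a-1}(1+2j/r_i)$. Therefore
$$\mathbb E(Y^{p/2}-1)^2\le\mathbb EY^p-1\le e^{p^2/r}-1\le2p^2/r .$$

For the last assertion, let $s=\lfloor d/r\rfloor$. Choose $k\le\binom{s+p-1}p$ vectors $a\in\mathbb R^s$ whose powers $a^{\otimes p}$ are independent. The subspaces $a\otimes\mathbb R^r$ of $\mathbb R^{sr}\subseteq\mathbb R^d$ then have independent symmetric powers. So some minor witnessing independence is a nonzero polynomial in the basis vectors of the subspaces, and it is nonzero almost everywhere. ∎

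### 7.5 The Lower Bound

We use two known facts.

**Fact 14** (Gauss–Hermite quadrature [26]). There is a distribution on $t$ real nodes, any two at distance at least $1/\sqrt t$, whose first $2t-1$ moments are those of $N(0,1)$.

**Fact 15** ([13, 14]). Fix a distribution $A$ on $\mathbb R$ that matches the first $s$ moments of $N(0,1)$ and has finite chi-square divergence from it. Let $P_v$ have law $A$ along $v$ and be an independent standard Gaussian on $v^\perp$. As $d\to\infty$, an SQ algorithm that distinguishes $P_v$, for unknown $v$, from $N(0,I)$ needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(s)}$.

*Proof of Proposition 5.* We take the parallel pancakes of [14] and treat the outer ones as exceptions. Discarding the light outer pancakes is also used in [6].

Let $j=\lceil\ln(8p^2/\varepsilon)\rceil$ and $t_0=\lfloor p^2/(100j)\rfloor$. We choose the number $t$ of nodes in Fact 14 as follows.

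- If $t_0\le\max\{j,p\}$, then $p^2/j=O(p)$. Take $t=p$ and call every node *inner*.
- Otherwise, take $t=t_0$ and call a node *inner* if its absolute value is at most $R=\sqrt{2ej}$. There are at most $2R\sqrt t+1\le p$ inner nodes. Since $j<t$, the moment of order $2j$ is Gaussian, so the other nodes have total weight at most $(2j)^j/R^{2j}=e^{-j}$.

In both cases $t$ has the stated size, and some inner node has weight at least $1/(2t)$. Its component is our cluster.

Let $A$ be the law of $\sqrt{1-\sigma^2}\,a+\sigma g$, where $a$ is a random node and $g$ is an independent standard Gaussian. It matches $2t-1$ moments of $N(0,1)$ and has finite chi-square divergence from it. Fact 15 gives the second claim for $F_v=P_v$.

For the wall, let $\ell(x)=\langle v,x\rangle/\sqrt{1-\sigma^2}$ and
$$Z(x)=\Lambda\prod_{a\text{ inner}}(\ell(x)-a)^2 .$$
Choose $\Lambda$, independently of $\sigma$, so that $Z\ge1$ whenever $\ell(x)$ is midway between consecutive inner nodes. The exceptions are the points from outer nodes and the points whose value of $\ell$ is at least $1/(2\sqrt t)$ from their own node. This is a wall of degree $p$.

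As $\sigma\to0$, the expected contribution of an inner point to the cost tends to zero, while an outer point contributes at most $2$. The ratio of expected cost to expected cluster size thus has limit superior at most $4te^{-j}\le\varepsilon/2$. The law of large numbers gives the first claim. ∎
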